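\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tor}{\mathbb{T}^d}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bl}{\mathbf{l}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Pe}{\mathcal{P}_{\mathrm{emb}}}
\newcommand{\Pim}{\mathcal{P}_{\mathrm{imm}}}
\newcommand{\qe}{q_{\mathrm{emb}}}
\newcommand{\qi}{q_{\mathrm{imm}}}
\newcommand{\dH}{d_{\mathrm{Haus}}}
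\newcommand{\hn}[2]{\|#1\|_{\mathcal{H}^{#2}}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{Adversarial estimation on an unknown manifold under local differential privacy: minimax exponents and the number of rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the estimation of a smooth generative model from $\alpha$-locally private data collected in $T$ rounds, with $\alpha$ bounded. The data are the image of a $\beta$-smooth density, bounded below on the $d$-dimensional torus, by an unknown $s$-smooth embedding or immersion into $\R^D$, where $d<D$ and $0<\beta\le s-1$. The discriminators are $\delta$-H\"older. For classes of large enough radius (depending on $T$ for immersions), we prove that the minimax rate is $(n\alpha^2)^{-\gamma}$ up to logarithms, with
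\[
\gamma=\min\Big\{\frac12,\ \frac{\beta+\delta}{2\beta+2d},\ \frac{s\delta}{2d}(1-q^T)\Big\}.
\]
Here $q=\frac{s-1}{s-1+\max(d,2)}$ for embeddings and $q=\frac{s-1}{s+1}$ for immersions. One adversarial training procedure attains this rate for all $\delta>0$. For immersions with $d\ge3$ and $\beta=s-1$, the Wasserstein exponent of non-interactive mechanisms stays below $1/d$ at every smoothness, while that of $\lceil d/2\rceil$ rounds tends to $1/2$ as $s$ grows.
\end{abstract}

\section{Introduction}

This paper asks how well a generative model can be learnt under local differential privacy, and how many rounds of communication this takes. We begin with the three ingredients of the question.

\paragraph{Estimation on an unknown manifold.}
Let $X_1,\dots,X_n$ be independent observations in $\R^D$ with common law $P$. In a generative model, $X_i=g(U_i)$, where the latent variable $U_i$ has a density $f$ on a space of dimension $d<D$, here the torus $\Tor$. Both $f$ and the generator $g$ are unknown. We denote their smoothness by $\beta$ and $s$ respectively. The law $P$ is singular, and its support has to be learnt together with the mass it carries. Without privacy, optimal rates are given by \citet{AL19} for the support and by \citet{Div22} for the law in Wasserstein distance.

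\paragraph{Adversarial losses.}
Laws with different supports are compared through discriminators. Writing $P\phi=\int\phi\,dP$, we use
\[
d_\delta(P,P')=\sup\{P\phi-P'\phi\ ;\ \hn{\phi}{\delta}\le1\},
\]
where $\mathcal H^\delta$ is the H\"older space on $\R^D$. On bounded sets, $d_1$ is equivalent to the Wasserstein distance $W_1$. For embedded manifolds, \citet{TY23} show that the non-private minimax rate is, up to logarithms,
\begin{equation}\label{eq:nonprivate}
n^{-\min\{\frac12,\ \frac{\beta+\delta}{2\beta+d},\ \frac{s\delta}{d}\}}.
\end{equation}
\citet{SAL24} attain it with generative adversarial networks (GANs), for a uniform latent law on the torus, $\beta=s-1\ge1$ and $1\le\delta\le s$. Their rate is unchanged when the generator is not injective.

\paragraph{Local differential privacy and rounds.}
Individual $i$ releases only a message $Z_i\sim Q_i(\cdot\mid X_i)$, with values in a standard Borel space. The channel is $\alpha$-locally differentially private ($\alpha$-LDP) if $Q_i(B\mid z)\le e^\alpha Q_i(B\mid z')$ for all events $B$ and all $z,z'\in\R^D$. In a \emph{$T$-round mechanism}, the individuals form $T$ consecutive batches. The size and the channels of a batch may depend on public randomness and on the messages of the earlier batches. We write $\mathcal Q_{\alpha,T}$ for this class. Thus $T=1$ gives the non-interactive mechanisms, and $T=\infty$ gives all the sequentially interactive mechanisms of \citet{DJW18}.

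Interaction helps in certain learning problems \citep{KLNRS11}, for quadratic functionals \citep{BRS23} and for structured means \citep{ACST22}. The effect of the number of rounds is studied by \citet{JMR20} for pointer chasing and by \citet{Gopi20} for hypothesis selection. For smooth densities on a known domain, on the other hand, one round is enough up to logarithms \citep{BDKS20}.

\paragraph{Minimax rate with a limited number of rounds.}
For a class $\mathcal P$ of laws, let
\[
\rho_n(\mathcal P,\delta,\mathcal Q_{\alpha,T})=\inf_{Q\in\mathcal Q_{\alpha,T}}\ \inf_{\hat P}\ \sup_{P\in\mathcal P}\E\,d_\delta(\hat P,P),\qquad N=n\alpha^2,
\]
where $\hat P$ is a probability measure computed from the messages and the public randomness. Our starting point is the work of \citet{ACLS24}. For Sobolev densities and discriminators on $[0,1]^d$, they obtain the exponent $\min\{\frac12,\frac{\beta+\delta}{2\beta+2d}\}$ with a non-interactive mechanism, and they present this as a step towards a theory of private GANs. \citet{LCH26} determine the logarithmic factor at $\delta=d$, where interaction again brings nothing. The support is known in both papers. \citet{AK20} estimate a manifold from statistical queries, and \citet{GHWY26} raise the question of what it costs to learn a manifold privately.

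We treat the generative model itself. For classes of large enough radius, we show that the minimax risk is $N^{-\gamma_T(q)}$ up to a factor $C(\log N)^3$, where
\begin{equation}\label{eq:gamma}
\gamma_T(q)=\min\Big\{\frac12,\ \frac{\beta+\delta}{2\beta+2d},\ \frac{s\delta}{2d}\,(1-q^T)\Big\},\qquad q^\infty=0,
\end{equation}
and where $q$ depends on whether the generator is an embedding or only an immersion:
\begin{equation}\label{eq:q}
\qe=\frac{s-1}{s-1+\max(d,2)},\qquad \qi=\frac{s-1}{s+1}.
\end{equation}
For immersions, the radius required by the lower bound may depend on $T$.

With unlimited interaction, privacy replaces $(n,d)$ by $(N,2d)$ in \eqref{eq:nonprivate}. With $T$ rounds, the support term loses a further factor $1-q^T$ in its exponent. For immersions this loss can dominate even in Wasserstein distance. When $d=10$, $s=11$ and $\beta=10$, the exponents for $T=1,2,3,4$ are about $0.092$, $0.168$, $0.232$ and $0.275$, and further rounds do not improve them.

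The reason is geometric. A patch of width $h$ has mass of order $h^d$. It can be located to within $h^s$ by queries that are aligned with it, but its direction is only known as well as the previous round allows. Each round therefore sharpens the queries of the next one.

Several ideas in the proofs come from earlier work. Our channel is a Gaussian form of the Euclidean mechanism of \citet{DJW18}, applied to features as in the factorization mechanisms of \citet{ENU20}. Thin oriented strips are used to detect curves by \citet{ADH06}. Atomic measures are compared through moments and interpolation by \citet{WY20}. Our lower bound hides moment-matched layers along a random direction, as \citet{DKS17} do for statistical queries. We nest this construction over $T$ scales and remove one scale per round, in the spirit of round elimination \citep{MNSW98}.

\paragraph{}
Section~\ref{sect:emb} deals with embedded generators. It gives the lower bound, then the mechanism and the estimator. Section~\ref{sect:imm} deals with immersed generators and with the estimation of the support. The main proofs, written for both models at once, are in Section~\ref{sect:proofs}. Two geometric lemmas are proved in Appendix~\ref{app}.

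Throughout, $1\le d<D$, $s>1$, $0<\beta\le s-1$, $\delta>0$, $R>1$ and $0<\alpha\le A$. Positive constants $c,C,N_0$ depend only on $d,D,s,\beta,\delta,R,A$, and also on $T$ in lower bounds. Their values may change between occurrences. We put $\square=[-1,1]^d$ and $k=\lceil s\rceil-1$.

\section{Results over embedded generators}\label{sect:emb}

\subsection{H\"older spaces and generative models}

For $a>0$, the norm $\hn{\cdot}{a}$ is the maximum of the uniform norms of the derivatives up to order $\lceil a\rceil-1$ and of the $(a+1-\lceil a\rceil)$-H\"older seminorm of the last one. Consider the laws of $g(U)$, where $g:\Tor\to\R^D$ and the density $f$ of $U$ satisfy
\begin{equation}\label{eq:model}
\hn{g}{s}\le R,\qquad \hn{f}{\beta}\le R,\qquad f\ge1/R.
\end{equation}
The \emph{embedded model} $\Pe$ consists of those for which, moreover,
\[
|g(u)-g(u')|\ge|u-u'|/R\quad\text{for all }u,u'\in\Tor,
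\]
where $|u-u'|$ is the distance on the torus. The larger \emph{immersed model} $\Pim$ requires instead
\[
|\nabla g(u)v|\ge|v|/R\quad\text{for all }u\in\Tor,\ v\in\R^d.
\]
The constructions of this section apply to either model, which we then denote by $\mathcal P$ and assume to be non-empty.

\subsection{Lower bound over embedded generators}

\begin{theorem}\label{thm:lower}
There is $R_0=R_0(d,D,s)$ such that, for all $R\ge R_0$, $T\in\N^*\cup\{\infty\}$ and $N\ge N_0$,
\[
\rho_n(\Pe,\delta,\mathcal Q_{\alpha,T})\ge c\,N^{-\gamma_T(\qe)}.
\]
\end{theorem}

The proof is in Section~\ref{sect:prooflower}. For finite $T$, the bound remains true if every individual may send an $\alpha$-LDP message in every round (Remark~\ref{rem:repeat}).

\subsection{Optimal locally private adversarial estimator}

We first find a small family of discriminators that separates any two laws of the model. We then estimate their means privately and fit a generator to these estimates.

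\subsubsection{Charts and curved discriminators}

A \emph{chart} is an isometric system of coordinates $z=(x,y)\in\R^d\times\R^{D-d}$, together with a cylinder $\mathcal U=\{|x|_\infty<3\eta,\ |y|<Y\}$, where $Y\ge2\eta$. It is \emph{good} for $P$ if, on $\mathcal U$, we have $P(dx,dy)=P_x(dy)\,dx$ with
\begin{equation}\label{eq:good}
P_x=\sum_{l}w_l(x)\,\delta_{F_l(x)},\qquad \hn{F_l}{s}+\hn{w_l}{\beta}\le C,\qquad w_l\ge c,\qquad |F_l|\le Y-\eta.
\end{equation}
The sum has at most $L$ terms and may be empty. We call the $F_l$ the \emph{sheets} of $P$, and fix one such representation for each law and each good chart.

\begin{lemma}\label{lm:charts}
One can choose the constants $\eta,L,c,C$, a finite $\eta/2$-net $\mathcal Z$ of the ball $\bar B(0,R)$ and, for each $z_0\in\mathcal Z$, a finite family of charts with origin $z_0$, so that any three laws of $\mathcal P$ have a common good chart in each of these families. For $\mathcal P=\Pe$ one can take $L=1$.
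\end{lemma}

The proof is in Section~\ref{app:charts}. From now on we use only these charts, with $L=1$ in the embedded model. Put $m=2L$. For a signed measure $\mu$ on $\R^{D-d}$ and $r>0$, let
\[
|\mu|_r=\sup\{\mu\varphi\ ;\ \varphi\in C^m,\ \|\nabla^j\varphi\|_\infty\le r^{-j}\text{ for }0\le j\le m\}.
\]
The weights in \eqref{eq:good} are bounded below. Testing against a non-negative bump therefore gives a constant $c_0>0$ such that, in a common good chart,
\begin{equation}\label{eq:bump}
|P_x-P'_x|_r<c_0\ \Longrightarrow\ \text{each atom of $P_x$ is within $r$ of an atom of $P'_x$, and conversely.}
\end{equation}

Let $S=x_0+h\square$ be a cube in $(-3\eta,3\eta)^d$, and let $\psi$ be smooth with compact support in $(-1,1)^d\times\R^{D-d}$. The discriminator of width $h$ and thickness $r$ along a map $F$ is
\[
\psi_{S,r,F}(x,y)=\psi\Big(\frac{x-x_0}{h},\frac{y-F(x)}{r}\Big),
\]
extended by zero for $x\notin S$.

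\begin{proposition}\label{prop:stab}
There is a finite set $\Psi$ of such functions $\psi$ with the following property. Consider a chart that is good for $P$ and $P'$, a cube $S$ as above, and put
\[
\Delta(r)=\frac{h^s}{r}+h^{-d}\max_{\psi,F}\Big|\int_{\mathcal U}\psi_{S,r,F}\,d(P-P')\Big|,
\]
where $\psi\in\Psi$ and $F$ ranges over the sheets of $P$ and $P'$. Then, for all $x\in S$:
\begin{enumerate}
\item $|P_x-P'_x|_r\le C\,(h^\beta+\Delta(r))$;
\item if $L=1$, then $|P_x-P'_x|_r\le C\,\big(h^\beta+\frac{r'}{r}\Delta(r')\big)$ for all $r'\ge r$.
\end{enumerate}
\end{proposition}

The proof is in Section~\ref{sect:proofstab}. The first bound is linear in $\Delta$, even though the sheets may cross, touch or coincide. The second says that a single sheet can be located with discriminators much thicker than the target accuracy. This is the source of the difference between $\qe$ and $\qi$.

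\subsubsection{Privacy mechanism}

Let $\HH$ be the Sobolev space $H^D(\R^D)$, with its Hilbert norm scaled so that $\|\cdot\|_\infty\le\|\cdot\|_\HH$. A \emph{view} is a measurable map $\Xi$ from a Borel subset of $\R^D$ to $\R^D$. A discriminator \emph{attached} to $\Xi$ is a function $\phi=\tilde\phi\circ\Xi$, extended by zero, with a specified $\tilde\phi\in\HH$. We put $\cost(\phi)=\|\tilde\phi\|_\HH$.

\begin{proposition}\label{prop:mech}
Consider $J$ views and a list of $M$ discriminators, each attached to one of them. There are an $\alpha$-LDP channel and estimates $\hat\theta_\phi$, computed from the messages of $n'$ individuals, such that for all $P$ and $\xi>0$, with probability at least $1-2Me^{-\xi}$,
\[
|\hat\theta_\phi-P\phi|\le C\cost(\phi)\sqrt{\frac{J\xi}{n'\alpha^2}}\qquad\text{for every $\phi$ in the list.}
\]
\end{proposition}

The channel is written out in Section~\ref{sect:proofmech}.

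\subsubsection{Private adversarial estimator}\label{sect:estimator}

Let $\mathcal D$ be the set of powers of two in $[N^{-s},1]$. Fix a compactly supported tensor wavelet basis of class $C^{D+m}$ on $\R^D$, with more than $d$ vanishing moments. A \emph{wavelet at scale $r$} is a function $\Upsilon(z/r-\mathbf n)$, where $\mathbf n\in\Z^D$ and $\Upsilon$ is a mother wavelet or, if $r=1$, possibly the scaling function. Fix also a sequence that is dense in $\mathcal P$ for weak convergence.

If $T>\log N$, we use only $\lfloor\log N\rfloor$ rounds, so assume $T\le\log N$. Each batch has $\lfloor n/T\rfloor$ individuals. Let $\tau=C_0(\log N)^2/\sqrt N$ for a large constant $C_0$, and let $\mathcal C_0=\mathcal P$. Round $t$ has four steps.

\begin{enumerate}
\item \emph{Guides.} If $t=1$, each chart has the single guide $G=0$. If $t\ge2$, the guides are the sheets of $\hat P_{t-1}$ in all the charts that are good for it.
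\item \emph{Views.} For all $\ell,r\in\mathcal D$, take the view $z\mapsto z/r$ on $\R^D$ and, for each guide $G$, the view
\[
\Xi_{G,\ell,r}(x,y)=\Big(\frac x\ell,\frac{y-G(x)}{r}\Big)\quad\text{on the cylinder }\mathcal U\text{ of its chart}.
\]
\item \emph{Discriminators.} Attach to $z\mapsto z/r$ the wavelets at scale $r$ whose support meets $\bar B(0,R)$. Attach to $\Xi_{G,\ell,r}$ all the functions $\psi_{S,r,G+\pi}$ with compact support in $\mathcal U$, where $\psi\in\Psi$, $S=x_0+h\square$, $h\in\mathcal D$ and $x_0\in h\Z^d$. Here $\pi$ is a polynomial map of degree at most $k$ in $(x-x_0)/h$, with coefficients in $h^s\Z\cap[-N,N]$. The corresponding element of $\HH$ is
\begin{equation}\label{eq:rep}
\tilde\phi(\tilde x,\tilde y)=\psi\Big(\frac{\ell\tilde x-x_0}{h},\ \tilde y-\frac{\pi(\ell\tilde x)}{r}\Big).
\end{equation}
\item \emph{Fit.} Apply Proposition~\ref{prop:mech} to batch $t$, and set
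\[
\mathcal C_t=\{P'\in\mathcal C_{t-1}\ ;\ |\hat\theta_\phi-P'\phi|\le\tau\cost(\phi)\text{ for every discriminator $\phi$ of round }t\}.
\]
Let $\hat P_t$ be the first term of the dense sequence that lies in $\mathcal C_t$. If there is none, take its first term.
\end{enumerate}

The output $\hat P$ is the law fitted in the last round. It comes with a generator and a latent density. Since $\hat P_t$ takes countably many values, the procedure is measurable.

\begin{theorem}\label{thm:upper}
For all $T\in\N^*\cup\{\infty\}$ and $N\ge N_0$, the procedure run with $\mathcal P=\Pe$ belongs to $\mathcal Q_{\alpha,T}$ and satisfies
\[
\sup_{P\in\Pe}\E\,d_\delta(\hat P,P)\le C(\log N)^3N^{-\gamma_T(\qe)}.
\]
The procedure does not depend on $\delta$, and $C$ and $N_0$ do not depend on $T$.
\end{theorem}

The proof is in Section~\ref{sect:proofupper}. The procedure uses $d,s,\beta$ and $R$. We make no claim of computational efficiency, and we have not optimized the logarithm.

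Theorems~\ref{thm:lower} and~\ref{thm:upper} show when rounds matter for embeddings. If $\delta\ge1$, the third term in \eqref{eq:gamma} is never below the minimum of the other two, so one round gives the best exponent. If $\delta\le\beta d/(s\beta+(s-1)d)$, the third term is the minimum for every $T$, so each additional round gains a power of $N$.

\section{Results over immersed generators}\label{sect:imm}

A generator need not be injective. In $\Pim$, distant latent points may have close images, so that several sheets can run along each other. When $d\ge3$ we have $\qi>\qe$, and the rates change.

\begin{theorem}\label{thm:imm}
Let $T\in\N^*\cup\{\infty\}$. There is $R_0=R_0(d,D,s,T)$ such that, for all $R\ge R_0$ and $N\ge N_0$,
\[
c\,N^{-\gamma_T(\qi)}\le\rho_n(\Pim,\delta,\mathcal Q_{\alpha,T})\le C(\log N)^3N^{-\gamma_T(\qi)}.
\]
The upper bound holds for every $R$, with constants independent of $T$. It is attained by the procedure of Section~\ref{sect:estimator} run with $\mathcal P=\Pim$.
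\end{theorem}

The lower bound uses $\lceil d/2\rceil^T$ sheets, which is why $R_0$ depends on $T$. If $R$ exceeds only the threshold of Theorem~\ref{thm:lower}, our results place the exponent between $\gamma_T(\qi)$ and $\gamma_T(\qe)$. For the Wasserstein loss, a single radius serves for all $T$.

\begin{corollary}\label{cor:W1}
Let $d\ge3$, $\beta=s-1$, and let $R$ be large enough in terms of $d,D,s$. For every $T$, the minimax $W_1$ exponent over $\Pim$ with $T$ rounds is
\[
\min\Big\{\frac{s}{2(s-1+d)},\ \frac{s}{2d}\Big(1-\Big(\frac{s-1}{s+1}\Big)^T\Big)\Big\}.
\]
It equals $\frac{s}{d(s+1)}$ for $T=1$. It reaches its value for unlimited interaction if and only if
\[
T\ge T^*=\left\lceil\frac{\log\big(1+\frac{d}{s-1}\big)}{\log\big(1+\frac{2}{s-1}\big)}\right\rceil .
\]
Moreover $2\le T^*\le\lceil d/2\rceil$, and $T^*=\lceil d/2\rceil$ for large $s$.
\end{corollary}

Indeed, $d_1\le W_1$, and $W_1\le Cd_1$ for laws on $\bar B(0,R)$. The upper bound is thus Theorem~\ref{thm:imm} with $\delta=1$. The lower bound is needed only for the finitely many $T<T^*$ and for $T=\infty$. Finally, the ratio of logarithms exceeds $1$, is at most $d/2$ by Bernoulli's inequality, and tends to $d/2$ as $s\to\infty$.

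Hence smoothness does not remove the curse of the latent dimension for a one-shot release, while $\lceil d/2\rceil$ rounds bring the rate close to the parametric one for very smooth generators.

The same proofs give the rate for the support in Hausdorff distance.

\begin{theorem}\label{thm:support}
Let $T$ be finite. Let $(\mathcal P,q)$ be $(\Pe,\qe)$ or $(\Pim,\qi)$, with $R\ge R_0$ as in Theorem~\ref{thm:lower} or Theorem~\ref{thm:imm} respectively. For $N\ge N_0$,
\[
c\,N^{-\frac{s}{2d}(1-q^T)}\le\inf_{Q\in\mathcal Q_{\alpha,T}}\inf_{\hat M}\sup_{P\in\mathcal P}\E\,\dH(\hat M,\supp P)\le C(\log N)^{2s/d}N^{-\frac{s}{2d}(1-q^T)},
\]
where $\hat M$ ranges over estimators whose values are non-empty compact sets.
\end{theorem}

\section{Main proofs}\label{sect:proofs}

Put $p=1$ in the embedded model and $p=\lceil d/2\rceil$ in the immersed model, and let $\kappa=\min(p,d/2)$. In both cases, \eqref{eq:q} reads $q=\kappa(s-1)/(\kappa(s-1)+d)$. Given $\eps\in(0,1)$, define the decreasing sequence $h_t=\eps^{(1-q^t)/d}$. It satisfies
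\begin{equation}\label{eq:rec}
h_0=1,\qquad h_t^d=\eps\,(h_{t-1}/h_t)^{\kappa(s-1)}.
\end{equation}
This recursion drives both the lower and the upper bounds. We always assume that $N$ is large enough.

\subsection{Proof of the lower bounds in Theorems \ref{thm:lower}, \ref{thm:imm} and \ref{thm:support}}\label{sect:prooflower}

\paragraph{Step 1: two standard tools.}
Let $Q$ be an $\alpha$-LDP channel and put $\mu=Q(\cdot\mid0)$. The law $Q(\cdot\mid z)$ has a jointly measurable density $\mathsf q_v(z)\in[e^{-\alpha},e^\alpha]$ with respect to $\mu(dv)$. Bounding the Kullback--Leibler divergence by the $\chi^2$ divergence gives, for probability measures $P$ and $P'$,
\begin{equation}\label{eq:KL}
\KL(QP',QP)\le C\alpha^2\int\big((P-P')\phi_v\big)^2\mu(dv),\qquad \phi_v=\frac{\mathsf q_v-1}{e^\alpha-1},\qquad|\phi_v|\le1.
\end{equation}
Suppose that $P$ and $P'$ are within $cN^{-1/2}$ in total variation, with $c$ small. By \eqref{eq:KL}, the chain rule and Pinsker's inequality, their transcripts are then within $1/10$ in total variation, for every mechanism in $\mathcal Q_{\alpha,\infty}$.

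The second tool is Assouad's argument. Let $P$ be indexed by independent random parameters, among which are uniform bits $\omega_S$, $S\in\mathcal S$. Call a bit \emph{hidden} if every guess of it from the transcript and all the other parameters fails with probability at least $2/5$. Suppose that there are functions $\phi_S$ and numbers $m_S$, which do not depend on the bits, and a fixed $\Gamma>0$, such that
\begin{equation}\label{eq:assouad}
\Big\|\sum_S\pm\phi_S\Big\|_{\mathcal H^\delta}\le C\ \text{ for all signs},\qquad P\phi_S=m_S+\Gamma\omega_S.
\end{equation}
Then $d_\delta(\hat P,P)\ge c\sum_S|\hat P\phi_S-P\phi_S|$. Guess $\omega_S$ by comparing $\hat P\phi_S$ with $m_S+\Gamma/2$. If all the bits are hidden, it follows that the Bayes risk is at least $c\,\Gamma\,|\mathcal S|$.

\paragraph{Step 2: the first two exponents.}
We work in $\R^{d+1}\subset\R^D$, with coordinates $(x,y)\in\R^d\times\R$. The next lemma is proved in Section~\ref{app:flat}.

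\begin{lemma}\label{lm:flat}
There is a smooth embedding $g_0:\Tor\to\R^{d+1}$ that maps an open set $V$ affinely onto $(-2,2)^d\times\{0\}$ and maps $\Tor\setminus V$ outside $(-2,2)^{d+1}$.
\end{lemma}

Use $x$ as a coordinate on $V$. Take at least $ch^{-d}$ cubes $S=x_S+h\square$ in $\square$ with disjoint interiors. Let $\psi\ne0$ be smooth, with mean zero and support inside $\square$. Use the generator $g_0$ and the latent densities
\[
1+a\sum_S\omega_S\,\psi\big((x-x_S)/h\big).
\]
These laws are in $\Pe$ if $a\le ch^\beta$. Changing one bit moves $P$ by at most $Cah^d$ in total variation, so the bits are hidden if $ah^d\le cN^{-1/2}$. The functions $\phi_S=h^\delta\psi((x-x_S)/h)$ satisfy \eqref{eq:assouad} with $\Gamma=cah^{\delta+d}$. The risk is thus at least $cah^\delta$. The choice $h=N^{-1/(2\beta+2d)}$, $a=ch^\beta$ gives the second exponent in \eqref{eq:gamma}. The choice $h=1$, $a=cN^{-1/2}$ gives the first.

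\paragraph{Step 3: a prior with $T$ scales.}
Let $T$ be finite. Take $\eps=c_*N^{-1/2}$ in \eqref{eq:rec}, with $c_*$ to be chosen in Step~6.

Let $\Pi(y)=\prod_{l=0}^{p-1}(y-l)$. Fix $0<\theta_*\le1/(4(T+1))$ so small that, for $|\theta|\le\theta_*$, the equation $\Pi(y)=\Pi(\theta)$ has $p$ simple real roots $y_0(\theta),\dots,y_{p-1}(\theta)$, smooth in $\theta$, with
\[
y_0(\theta)=\theta,\qquad y_l(0)=l,\qquad|y_l(\theta)-l|\le1/4.
\]
Only the constant coefficient of this equation depends on $\theta$. By Newton's identities,
\begin{equation}\label{eq:newton}
\sum_{l=0}^{p-1}y_l(\theta)^j\ \text{ does not depend on $\theta$, for }0\le j<p.
\end{equation}

We build a tree of cubes with root $\square$. A cube $S=x_S+h_{t-1}\square$ of generation $t-1$ has at least $c(h_{t-1}/h_t)^d$ children of side $2h_t$. They have disjoint interiors and lie in $x_S+\frac12h_{t-1}\square$. The cubes of generation $T$ are the leaves, and there are at least $ch_T^{-d}$ of them.

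Each cube carries an independent parameter $(a_S,b_S)\in\R\times\R^d$. For a cube that is not a leaf, it is uniform on $[-\theta_*/(d+1),\theta_*/(d+1)]^{d+1}$. For a leaf, $b_S=0$ and $a_S=\theta_*\omega_S$, where $\omega_S$ is a uniform bit. Let $0\le\chi\le1$ be smooth, equal to $1$ on $\frac12\square$ and supported in $\frac34\square$. For $0\le t\le T$, put
\[
\Theta_t(x)=\sum_{S\text{ of generation }t}\chi\Big(\frac{x-x_S}{h_t}\Big)\Big(a_S+\Big\langle b_S,\frac{x-x_S}{h_t}\Big\rangle\Big),
\]
so that $|\Theta_t|\le\theta_*$. For $\bl=(l_1,\dots,l_T)\in\{0,\dots,p-1\}^T$, define the height
\[
H_\bl(x)=\chi(x/2)\Big[\Theta_0(x)+\sum_{t=1}^Th_t^s\,y_{l_t}\big(\Theta_t(x)\one_{\{l_1=\dots=l_{t-1}=0\}}\big)\Big].
\]
The $j$-th derivatives of the $t$-th summand are $O(h_t^{s-j})$. Hence $\hn{H_\bl}{s}\le C$, and $|H_\bl|\le1$ for large $N$.

Compose $g_0$ with the covering $(u_1,\dots,u_d)\mapsto(p^Tu_1,u_2,\dots,u_d)$. The preimage of $V$ consists of $p^T$ copies of $V$, which we index by $\bl$. On copy $\bl$, add $H_\bl(x)$ to the coordinate $y$. Let $P$ be the image of the uniform law by this generator. Inside $(-2,2)^{d+1}$, it consists of the graphs of the $H_\bl$, all with the same constant weight. The horizontal component of the generator is unchanged, so $P\in\Pim$ for large $R$.

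If $p=1$, there is a single graph. It is displaced only over $\frac32\square$, where it stays at distance at least $1/2$ from $g_0(\Tor\setminus V)$. Hence $P\in\Pe$. In this case $\hn{H_\bl}{s}\le C_{d,s}(T+1)\theta_*\le C_{d,s}$, so $R_0$ does not depend on $T$.

\paragraph{Step 4: separation.}
Let $r=h_T^s$ and $H=\sum_{t<T}h_t^s\Theta_t$. Choose a smooth $\zeta$, supported in $(0,1/2)$, with $\zeta(\theta_*)=1$. For a leaf $S$, put
\[
\phi_S(x,y)=r^\delta\,\chi\Big(\frac{2(x-x_S)}{h_T}\Big)\,\zeta\Big(\frac{y-H(x)}{r}\Big).
\]
We have $|\nabla^jH|\le Cr^{1-j}$ for $j\ge1$. The $j$-th derivatives of $\sum_S\pm\phi_S$ are therefore $O(r^{\delta-j})$, and its $\mathcal H^\delta$ norm is bounded.

Over the support of $\phi_S$, the only sheets that depend on a bit are the $p$ sheets with $l_1=\dots=l_{T-1}=0$. Their heights are $H+r\,y_l(\theta_*\omega_S)$, and $\sum_l\zeta(y_l(\theta_*\omega_S))=\omega_S$. Thus \eqref{eq:assouad} holds with $\Gamma=cr^\delta h_T^d$. If the bits are hidden, the risk is at least $ch_T^{s\delta}$, which gives the third exponent.

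For Theorem~\ref{thm:support}, fix a leaf $S$. If $\omega_S=0$, the point $(x_S,H(x_S))$ belongs to the support. If $\omega_S=1$, the sheet $\bl=0$ passes above this point at height $\theta_*r$. A sheet whose first non-zero index is $l_t$ passes above it at height at least $(\frac34-T\theta_*)h_t^s\ge\theta_*r$. The sheets are uniformly Lipschitz, so the two supports are at Hausdorff distance at least $cr$. One hidden bit then forces a risk of at least $ch_T^s$.

\paragraph{Step 5: one query and an unknown slope.}

\begin{lemma}\label{lm:radon}
Let $S$ be a cube of side $2h$ inside $\bar x+\bar h\square$. Let $(\nu_x)_{x\in S}$ be a measurable family of signed measures on $[-Ch^s,Ch^s]$, of total variation at most $C$, which annihilate the polynomials of degree less than $p$. Let $(a,b)$ be uniform on $[-c\bar h^s,c\bar h^s]\times[-c\bar h^{s-1},c\bar h^{s-1}]^d$. Then, for every measurable $\phi$ with $|\phi|\le1$,
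\[
\E\Big(\int_S\int\phi\big(x,\ a+\langle b,x-\bar x\rangle+y\big)\,\nu_x(dy)\,dx\Big)^2\le Ch^{2d}(h/\bar h)^{2\kappa(s-1)}.
\]
\end{lemma}

\begin{proof}
We use the classical $L^2$ smoothing argument for the Radon transform. We may set $\phi$ to zero outside $S\times[-C\bar h^s,C\bar h^s]$, so that $\|\phi\|_2^2\le Ch^d\bar h^s$. Let $\Phi(x,y')=\int\phi(x,y'+y)\nu_x(dy)$, and denote by a hat the Fourier transform in the last variable. The vanishing moments and $\kappa\le p$ give
\[
|\hat\Phi(x,\xi)|\le C|\hat\phi(x,\xi)|\min\{1,(h^s|\xi|)^p\}\le C|\hat\phi(x,\xi)|\,(h^s|\xi|)^\kappa.
\]
The density of $a$ is at most $C\bar h^{-s}$. By Plancherel's identity in $a$, the expectation in the lemma is at most
\[
C\bar h^{-s}\int_\R\E_b\Big|\int_S\hat\Phi(x,\xi)\,e^{i\xi\langle b,x-\bar x\rangle}dx\Big|^2d\xi .
\]
Bound the inner expectation once by the Cauchy--Schwarz inequality and once by Plancherel's identity in $b$. It is at most $C\int_S|\hat\Phi(x,\xi)|^2dx$ times
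\[
\min\{h^d,(\bar h^{s-1}|\xi|)^{-d}\}\le h^d\,(h\bar h^{s-1}|\xi|)^{-2\kappa},
\]
where we used $2\kappa\le d$. The powers of $|\xi|$ cancel. What remains is $C\bar h^{-s}h^d(h/\bar h)^{2\kappa(s-1)}\|\phi\|_2^2$.
\end{proof}

\paragraph{Step 6: the bits are hidden.}
Fix a leaf $S_T$, with ancestors $S_0\supset\dots\supset S_{T-1}$. For $1\le t\le T$, let $P^{(t)}$ be obtained from $P$ by setting to zero the parameters of $S_t$ and of all its descendants.

The laws $P$ and $P^{(t)}$ differ only over $S_t$, and only through the sheets with $l_1=\dots=l_{t-1}=0$. Over $S_t$, the height of such a sheet is
\begin{equation}\label{eq:split}
\sum_{j<t-1}h_j^s\Theta_j(x)\ +\ h_{t-1}^s\Theta_{t-1}(x)\ +\ \sum_{j\ge t}h_j^s\,y_{l_j}\big(\Theta_j(x)\one_{\{l_t=\dots=l_{j-1}=0\}}\big).
\end{equation}
Only the middle term depends on the parameter of $S_{t-1}$. On $S_t$, it is a random affine function as in Lemma~\ref{lm:radon}, with $\bar h=h_{t-1}$.

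The last term is $O(h_t^s)$. Apply to it a polynomial of degree less than $p$, and sum over $l_T$, then over $l_{T-1}$, and so on down to $l_t$. At each stage, the argument of $y_{l_j}$ depends only on earlier indices, and \eqref{eq:newton} lets us replace it by zero. The result is therefore the same for $P$ and $P^{(t)}$. So the difference between the two distributions of the last term is a family $\nu_x$ as in Lemma~\ref{lm:radon}.

Fix all the parameters except that of $S_{t-1}$, and absorb the first term of \eqref{eq:split} into $\phi$ by a vertical shift. Lemma~\ref{lm:radon} and \eqref{eq:rec} give, for every fixed $\phi$ with $|\phi|\le1$,
\begin{equation}\label{eq:oneround}
\E_{(a_{S_{t-1}},\,b_{S_{t-1}})}\big((P-P^{(t)})\phi\big)^2\le Ch_t^{2d}(h_t/h_{t-1})^{2\kappa(s-1)}=C\eps^2.
\end{equation}

Now fix a $T$-round mechanism. Let $\mathbb P$ be the joint law of the parameters and the transcript, public randomness included. Let $\tilde{\mathbb P}$ be their joint law when, for each $t$, the data of batch $t$ are drawn from $P^{(t)}$ instead of $P$. By the chain rule,
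\[
\KL(\tilde{\mathbb P},\mathbb P)=\sum_{t=1}^T\tilde\E\sum_{i\in\text{batch }t}\KL(Q_iP^{(t)},Q_iP).
\]
None of $P^{(1)},\dots,P^{(t-1)}$ involves the parameter of $S_{t-1}$. Under $\tilde{\mathbb P}$, this parameter therefore keeps its uniform law given the other parameters and the history before round $t$. That history determines batch $t$ and its channels. Applying \eqref{eq:KL} and then \eqref{eq:oneround} conditionally, we obtain
\[
\KL(\tilde{\mathbb P},\mathbb P)\le Cn\alpha^2\eps^2=Cc_*^2\le1/50
\]
for $c_*$ small. Hence the two joint laws are within $1/10$ in total variation.

No $P^{(t)}$ involves $\omega_{S_T}$. Every guess of this bit thus fails with probability $1/2$ under $\tilde{\mathbb P}$, and with probability at least $2/5$ under $\mathbb P$. This completes the proof for finite $T$.

\paragraph{Step 7: unlimited interaction.}
Steps 3 and 4 do not use \eqref{eq:rec}. Apply them with $p=1$, one generation below the root, and $h_1=\eps^{1/d}$. Changing a bit moves $P$ by at most $C\eps$ in total variation. By Step~1, the bits are hidden from every mechanism in $\mathcal Q_{\alpha,\infty}$ when $c_*$ is small. The risk is at least $c\eps^{s\delta/d}$ over $\Pe$, and so also over $\Pim$. \qed

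\begin{remark}\label{rem:repeat}
Let $T$ be finite, and let each individual answer in every round through an $\alpha$-LDP channel chosen from the previous rounds, with fresh randomness. Given the history, the $X_i$ are independent with laws $\Lambda_iP/P\Lambda_i$, where the function $\Lambda_i$ is determined by the history and takes values in $[e^{-TA},e^{TA}]$. The next message has density $1+P(\Lambda_i(\mathsf q_v-1))/P\Lambda_i$. Replacing $P$ by $P'$ changes this density by at most
\[
C\alpha\big(|(P-P')(\Lambda_i\phi_v)|+|(P-P')\Lambda_i|\big).
\]
So a bound of the form \eqref{eq:KL} holds for each of the $nT$ messages, with bounded test functions determined by the history. Define $\tilde{\mathbb P}$ by drawing round $t$ from its conditional law under $P^{(t)}$ given the history. Steps 2 and 6 then give the same lower bounds.
\end{remark}

\subsection{Proof of Proposition \ref{prop:stab}}\label{sect:proofstab}

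We use two classical facts.

\emph{Remez inequality} \citep{BG73}. For each $c>0$ there is $C$ such that $\sup_\square|\pi|\le C\sup_E|\pi|$ for every polynomial map $\pi$ of degree at most $k$ and every $E\subset\square$ of measure at least $c$.

\emph{Kergin interpolation} \citep{Mic80}. Let $\varphi\in C^m$, and let $y_0,\dots,y_{m-1}$ be points, not necessarily distinct. Let $\Sigma_j$ be the standard $j$-simplex, with measure of total mass $1/j!$. Then the polynomial
\[
y\mapsto\sum_{j=0}^{m-1}\int_{\Sigma_j}\nabla^j\varphi\Big(\sum_{i=0}^jt_iy_i\Big)[y-y_0,\dots,y-y_{j-1}]\,dt
\]
agrees with $\varphi$ at these points. Consequently, a signed measure $\mu$ carried by at most $m$ points of $\bar B(0,M)$ satisfies
\begin{equation}\label{eq:kergin}
|\mu|_1\le C_M\max_{|\mathbf b|<m}\Big|\int y^{\mathbf b}\mu(dy)\Big| .
\end{equation}

\paragraph{Proof of the first point.}
Replace all sheets and weights by their Taylor polynomials at $x_0$, both in the measures and in the discriminators. The test functions involved are bounded and $C/r$-Lipschitz in $y$. Each side of the claimed inequality therefore changes by at most $C(h^\beta+h^s/r)$.

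After rescaling $x$ by $h$ and $y$ by $r$, we are left with $\nu_x=\sum_lv_l(x)\delta_{\pi_l(x)}$ for $x\in\square$. There are at most $m$ terms, and the $v_l$ and $\pi_l$ are polynomials of degree at most $k$, with no bound on their size. We must find a fixed finite set $\Psi$ for which
\begin{equation}\label{eq:poly}
\sup_{x\in\square}|\nu_x|_1\le C\Delta_0,\qquad\Delta_0=\max_{l,\ \psi\in\Psi}\Big|\int_\square\int\psi(x,y-\pi_l(x))\,\nu_x(dy)\,dx\Big|.
\end{equation}

Write $\|\pi\|=\sup_\square|\pi|$. By the Remez inequality, there is $c_1\in(0,1)$ such that the set $\{|\pi|<2c_1\|\pi\|\}\cap\square$ always has measure less than $m^{-2}$. Some point of $\square$ thus lies outside these sets for all the differences $\pi=\pi_l-\pi_{l'}$. Also $|\nabla\pi|\le C\|\pi\|$ on $\square$. Hence a fixed, fine enough grid of $\square$ has a cell $B$ on which
\begin{equation}\label{eq:sep}
|\pi_l-\pi_{l'}|\ge c_1\|\pi_l-\pi_{l'}\|\quad\text{for all }l,l'.
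\end{equation}

Let $M_j=(4/c_1)^j$. For some $0\le j<m^2$, none of the distances $\|\pi_l-\pi_{l'}\|$ lies in $(M_j,M_{j+1}]$. Put $M=M_j$. The relation $\|\pi_l-\pi_{l'}\|\le M$ is then an equivalence relation, whose classes we call clusters. By \eqref{eq:sep}, sheets from different clusters are more than $4M$ apart everywhere on $B$.

For each grid cell $B$, fix a smooth $\chi_B\ge0$, not identically zero, supported in its interior. Fix a smooth $\zeta$ on $\R^{D-d}$, equal to $1$ on $\bar B(0,1)$ and supported in $B(0,2)$. Let $\Psi$ consist of the functions
\begin{equation}\label{eq:Psi}
\chi_B(x)\,x^{\mathbf a}\,y^{\mathbf b}\,\zeta(y/M_j),\qquad|\mathbf a|\le km,\quad|\mathbf b|<m,\quad0\le j<m^2,\quad B\text{ a grid cell}.
\end{equation}

Take a cluster $I$ and $l_0\in I$. Its moments
\[
\mu_{\mathbf b}(x)=\sum_{l\in I}v_l(x)\,(\pi_l(x)-\pi_{l_0}(x))^{\mathbf b},\qquad|\mathbf b|<m,
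\]
are polynomials of degree at most $km$. With $B$ and $j$ as chosen above, the function \eqref{eq:Psi} placed along $\pi_{l_0}$ vanishes on all other clusters. Its integral is exactly $\int\chi_B\,x^{\mathbf a}\mu_{\mathbf b}\,dx$. The maximum over $\mathbf a$ of the absolute values of these integrals is a norm on the polynomials of degree at most $km$. It follows that $\|\mu_{\mathbf b}\|\le C\Delta_0$.

For every $x\in\square$, the atoms of the cluster lie within $M$ of $\pi_{l_0}(x)$. Applying \eqref{eq:kergin} and summing over the clusters gives \eqref{eq:poly}.

\paragraph{Proof of the second point.}
The left-hand side is bounded by a constant, so we may assume that $h^\beta+\Delta(r')$ is small. Apply the first point at scale $r'$, together with \eqref{eq:bump}. Either both laws vanish on $\mathcal U$, or each has one sheet and, on $S$,
\[
|F-F'|\le r',\qquad|w-w'|\le C(h^\beta+\Delta(r')).
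\]
Place along $F$ the functions \eqref{eq:Psi} with $j=0$, $|\mathbf b|=1$ and a fixed $B$. They vanish on the sheet of $P$. In the rescaled variable $x\in\square$, we therefore have
\[
\Big|\int\chi_B\,x^{\mathbf a}\,w'\,(F'-F)\,dx\Big|\le Cr'\Delta(r')\qquad\text{for }|\mathbf a|\le k.
\]
Since $h^s\le r'\Delta(r')$, the same bound holds for the Taylor polynomial $\pi$ of $F'-F$. Combine these bounds with the coefficients of $\pi$, and use $w'\ge c$. This gives
\[
c\|\pi\|^2\le\int\chi_B\,w'\,|\pi|^2\,dx\le C\|\pi\|\,r'\Delta(r').
\]
Hence $|F-F'|\le Cr'\Delta(r')$ on $S$. We conclude with $|P_x-P'_x|_r\le|w-w'|+C|F-F'|/r$. \qed

\subsection{Proof of Proposition \ref{prop:mech}}\label{sect:proofmech}

Evaluation at $z$ is represented in $\HH$ by a vector $\mathsf k_z$ of norm at most $1$. To a discriminator $\phi$ attached to the $j$-th view, associate the vector $e_\phi\in\HH^J$ whose only non-zero component is $\sqrt J\tilde\phi$, in position $j$. Let $E$ be the finite-dimensional span of these vectors. Let $v(z)$ be the orthogonal projection on $E$ of $J^{-1/2}(\mathsf k_{\Xi_j(z)})_{j\le J}$, where a component is zero if $\Xi_j(z)$ is undefined. Then
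\[
|v(z)|\le1,\qquad\langle e_\phi,v(z)\rangle=\phi(z),\qquad|e_\phi|=\sqrt J\cost(\phi).
\]

Put $t_\alpha=\tanh(\alpha/2)\ge c\alpha$. An individual with datum $z$ releases $Z\in E$ with density
\[
1+t_\alpha\,|v(z)|\,\sign\langle\,\cdot\,,v(z)\rangle
\]
with respect to the standard Gaussian law on $E$. The ratio of two such densities is at most $(1+t_\alpha)/(1-t_\alpha)=e^\alpha$, so the channel is $\alpha$-LDP. Moreover $\E[Z\mid z]=t_\alpha\sqrt{2/\pi}\,v(z)$. The average $\hat\theta_\phi$ of the variables $\sqrt{\pi/2}\,\langle e_\phi,Z_i\rangle/t_\alpha$ is thus unbiased for $P\phi$.

Since the density is at most $2$, these independent variables are sub-Gaussian with parameter $C|e_\phi|/\alpha$. The sub-Gaussian tail bound and a union bound finish the proof. \qed

\subsection{Proof of the upper bounds in Theorems \ref{thm:upper}, \ref{thm:imm} and \ref{thm:support}}\label{sect:proofupper}

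Since $q^{\lfloor\log N\rfloor}\log N$ is bounded, stopping after $\lfloor\log N\rfloor$ rounds changes the claimed rates only by a constant factor. We may thus assume $T\le\log N$.

Each round has $J\le C(\log N)^2$ views and $M\le N^C$ discriminators. Apply Proposition~\ref{prop:mech} conditionally on the past, with $\xi=C\log N$. If $C_0$ is large enough, then with probability at least $1-N^{-s}$,
\[
|\hat\theta_\phi-P\phi|\le\tfrac12\tau\cost(\phi)\quad\text{for all discriminators of all rounds.}
\]
The losses are bounded, so the complementary event is negligible. We work on this event. Then $P\in\mathcal C_t$ for all $t$. The discriminators are continuous and finitely many, so a weak neighbourhood of $P$ in $\mathcal P$ lies in $\mathcal C_t$, and hence $\hat P_t\in\mathcal C_t$. For $P',P''\in\mathcal C_t$ and every discriminator of round $t$,
\begin{equation}\label{eq:agree}
|(P'-P'')\phi|\le2\tau\cost(\phi).
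\end{equation}

Let $K_1,K_2\ge1$ be constants to be chosen. Take $\eps=K_2\tau$ in \eqref{eq:rec}, and put $h_*=\eps^{1/(\beta+d)}$. We prove by induction that
\begin{equation}\label{eq:ind}
\dH(\supp P',\supp P'')\le2K_1h_t^s\quad\text{for all }P',P''\in\mathcal C_t.
\end{equation}
In Steps 1 and 2, constants $C$ depend on neither $K_1$ nor $K_2$, and constants $C'$ may depend on $K_1$ but not on $K_2$. None of them depends on $t$.

\paragraph{Step 1: the effect of one round.}
Assume that $t=1$, or that \eqref{eq:ind} holds at time $t-1$. Let $P',P''\in\mathcal C_t$. Take a chart that is good for both, and also for $\hat P_{t-1}$ if $t\ge2$. Let $h,r\in\mathcal D$ satisfy $h^s\le r\le h\le\max(h_1,h_*)$. We claim that, for $|x|_\infty\le\eta$,
\begin{equation}\label{eq:fibre}
|P'_x-P''_x|_r\le C\Big(h^\beta+\frac{h^s}{r}\Big)+C'\tau h^{-d}\lambda^\kappa,\qquad\lambda=\max\Big\{1,\frac{h\,h_{t-1}^{s-1}}{r}\Big\}.
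\end{equation}

Let $S=x_0+h\square$ contain $x$, with $x_0\in h\Z^d$. Put $\bar h=\max(h,h_{t-1})$, and let $F$ be a sheet of $P'$ or $P''$. We first find a guide $G$ such that the Taylor polynomial $\pi_0$ of $F-G$ at $x_0$ satisfies
\begin{equation}\label{eq:guide}
|\nabla^j\pi_0(x_0)|\le C'\bar h^{s-j},\qquad0\le j\le k.
\end{equation}
For $t=1$ we have $\bar h=1$, and $G=0$ works.

Let $t\ge2$ and $x'\in x_0+\bar h\square$. The laws $P'$, $P''$ and $\hat P_{t-1}$ all belong to $\mathcal C_{t-1}$. The point $(x',F(x'))$ is therefore within $2K_1\bar h^s$ of a point of $\supp\hat P_{t-1}$. For large $N$, this point lies in $\mathcal U$, hence on a guide. Guides are Lipschitz, so $|F(x')-G(x')|\le C'\bar h^s$ for one of the at most $L$ guides $G$. Some guide thus works on a fraction at least $1/L$ of the cube $x_0+\bar h\square$. For this guide, $|\pi_0|\le C'\bar h^s$ on the same set. The Remez inequality gives \eqref{eq:guide}.

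Round the coefficients of $\pi_0$, in the variable $(x-x_0)/h$, to $h^s\Z$. The resulting polynomial $\pi$ satisfies, on $S$,
\[
|F-G-\pi|\le Ch^s,\qquad|\nabla^j\pi|\le C'\bar h^{s-j}\quad(1\le j\le k).
\]
The function $\phi=\psi_{S,r,G+\pi}$ is supported within $Cr$ of the graph of $F$, hence inside $\mathcal U$. It is therefore one of the discriminators of round $t$.

Let $\ell$ be the largest power of two not exceeding $h/\lambda$. Then $r\le\ell\le h$ and $\ell\bar h^{s-1}\le r$. Consider $\phi$ as attached to $\Xi_{G,\ell,r}$. For $j\ge1$, we have on $S$
\[
\ell^j|\nabla^j\pi|/r\le C'\ell\bar h^{s-1}/r\le C'.
\]
The function \eqref{eq:rep} thus has derivatives up to order $D$ bounded by $C'$. Its support has volume at most $C(h/\ell)^d$. Hence $\cost(\phi)\le C'\lambda^{d/2}$.

Next, $|\phi-\psi_{S,r,F}|\le Ch^s/r$, and both laws give mass at most $Ch^d$ to the part of $\mathcal U$ above $S$. By \eqref{eq:agree}, the quantity of Proposition~\ref{prop:stab} satisfies
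\begin{equation}\label{eq:Delta}
\Delta(r)\le Ch^s/r+C'\tau h^{-d}\lambda^{d/2}.
\end{equation}
The first point of that proposition gives \eqref{eq:fibre} when $\kappa=d/2$.

In the remaining case, the model is embedded, so $L=1$ and $\kappa=1$. Let $r'$ be the smallest power of two with $r'\ge\lambda r$. Then $r\le r'\le h$, and the value of $\lambda$ for the pair $(h,r')$ is $1$. Apply \eqref{eq:Delta} at $r'$, and then the second point of Proposition~\ref{prop:stab}. Since $r'/r\le2\lambda$, this gives \eqref{eq:fibre} again.

\paragraph{Step 2: the induction.}
Let $z\in\supp P'$. By Lemma~\ref{lm:charts}, there is a chart as in Step~1 whose origin is within $\eta/2$ of $z$. In it, $z=(x,F(x))$ for a sheet $F$ of $P'$. Choose powers of two $h\in(h_t/2,h_t]$ and $r\in[K_1h_t^s,2K_1h_t^s)$. For large $N$ they are admissible in \eqref{eq:fibre}, and $\lambda\le(h_{t-1}/h_t)^{s-1}$. By \eqref{eq:rec},
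\[
|P'_x-P''_x|_r\le Ch_1^\beta+\frac{C}{K_1}+\frac{C'}{K_2}.
\]
Choose $K_1$, then $K_2$, then $N_0$, so that each term is less than $c_0/3$. By \eqref{eq:bump}, the point $z$ is within $r$ of $\supp P''$. Exchanging $P'$ and $P''$ proves \eqref{eq:ind}.

At time $T$, this gives the upper bound of Theorem~\ref{thm:support} for $\hat M=\supp\hat P$.

\paragraph{Step 3: the adversarial loss.}
If $\delta\ge d$, then $d_\delta\le Cd_d$. In that case $\gamma_T(q)=1/2$, because $\kappa\le d$ implies $s(1-q)\ge1$. We may therefore assume $\delta\le d$. The same inequality gives $h_T^s\le\eps^{1/d}<h_*$.

Let $\hn{\phi}{\delta}\le1$. Its wavelet expansion $\phi=\sum_r\phi_r$, over $r=2^{-j}$ with $j\ge0$, converges uniformly. Here $\phi_r$ is a combination of wavelets at scale $r$, with coefficients bounded by $Cr^\delta$ \citep[Chapter~4]{GN16}. In particular, $\|\nabla^j\phi_r\|_\infty\le Cr^{\delta-j}$ for $j\le m$. We bound $(\hat P-P)\phi_r$ in three ranges.

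\begin{description}
\item[Case 1: $r\ge h_*$.]
The generators are Lipschitz, so at most $Cr^{-d}$ wavelets at scale $r$ meet the two supports. Each has bounded cost. By \eqref{eq:agree},
\[
|(\hat P-P)\phi_r|\le C\eps r^{\delta-d}\le C\eps h_*^{\delta-d}=Ch_*^{\beta+\delta}.
\]

\item[Case 2: $r\le h_T^s$.]
These scales contribute at most $C\sum_rr^\delta\le Ch_T^{s\delta}$ in total.

\item[Case 3: $h_T^s<r<h_*$.]
Write $r=h_*^{1-\vartheta}h_T^{s\vartheta}$ with $0<\vartheta<1$. Let $h$ be the largest power of two not exceeding $h_*^{1-\vartheta}h_T^\vartheta$. Then $h^s\le r\le h\le\max(h_1,h_*)$. Since $\beta\le s-1$,
\[
h^\beta+h^s/r\le2h_*^{\beta(1-\vartheta)}.
\]
For $t=T$ we have $\lambda\le(h_{T-1}/h_T)^{(s-1)\vartheta}$. By \eqref{eq:rec},
\[
\eps h^{-d}\lambda^\kappa\le C\big(\eps h_*^{-d}\big)^{1-\vartheta}\Big(\eps h_T^{-d}(h_{T-1}/h_T)^{\kappa(s-1)}\Big)^{\vartheta}=Ch_*^{\beta(1-\vartheta)}.
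\]
Split $\phi_r$ by a fixed smooth partition of unity on $\bar B(0,R)$, subordinate to the balls $B(z_0,\eta)$, $z_0\in\mathcal Z$. For each piece, take a chart as in Step~1 and integrate \eqref{eq:fibre} in $x$. This gives
\[
|(\hat P-P)\phi_r|\le Cr^\delta h_*^{\beta(1-\vartheta)}=C\big(h_*^{\beta+\delta}\big)^{1-\vartheta}\big(h_T^{s\delta}\big)^{\vartheta}.
\]
\end{description}

Cases 1 and 3 involve at most $C\log N$ scales. Therefore
\[
d_\delta(\hat P,P)\le C\log N\,\max\{h_*^{\beta+\delta},h_T^{s\delta}\}=C\log N\;\eps^{2\gamma_T(q)}.
\]
Since $\eps\le C(\log N)^2N^{-1/2}$ and $2\gamma_T(q)\le1$, this is at most $C(\log N)^3N^{-\gamma_T(q)}$. \qed

\appendix
\section{Complementary proofs}\label{app}

\subsection{Proof of Lemma \ref{lm:charts}}\label{app:charts}

As $s>1$, the maps $\nabla g$ share a modulus of continuity. There is thus $\eta_1\in(0,1/4)$ such that
\[
|g(u)-g(u')|\ge|u-u'|/(2R)\quad\text{whenever }|u-u'|\le\eta_1.
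\]
Let $L$ be the largest size of an $\eta_1$-separated subset of $\Tor$. Given $z_0$ and a small $\eta_2$, choose a maximal $\eta_1$-separated subset $\{u_l\}$ of $g^{-1}(B(z_0,\eta_2))$. Every point of this preimage is within $\eta_1$ of some $u_l$, hence within $4R\eta_2$ of it.

\emph{Choice of the axes.} Three generators give at most $3L$ tangent planes at the points $u_l$. For a uniformly random orthonormal frame, the projection $x$ is almost surely injective on a given $d$-plane. The law of its smallest singular value does not depend on the plane. By a union bound, there is $c_2>0$ such that, for any $3L$ planes, some frame makes all these singular values at least $2c_2$. A fixed finite $c_2$-net of the orthogonal group then contains a frame for which they are at least $c_2$.

\emph{The sheets.} In this frame, the smallest singular value of $\nabla(x\circ g)(u_l)$ is at least $c_2/R$. By the inverse function theorem, there are constants $\eta_3<\eta_1/2$ and $\eta_4$, independent of $\eta_2$, with the following property. The map $x\circ g$ is injective on $B(u_l,\eta_3)$, its image contains the ball of radius $\eta_4$ around $x(g(u_l))$, and its inverse $\sigma_l$ is bounded in $\mathcal H^s$ on that ball.

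Choose $\eta_2$ with $4R\eta_2<\eta_3$ and $2\eta_2<\eta_4$. On $\{|x|<\eta_2\}$, put
\[
F_l=y\circ g\circ\sigma_l,\qquad w_l=(f\circ\sigma_l)\,|\det\nabla\sigma_l|.
\]
The norm bounds and the lower bound on $w_l$ in \eqref{eq:good} follow from \eqref{eq:model} and $\beta\le s-1$. The balls $B(u_l,\eta_3)$ are disjoint and cover the preimage of $B(z_0,\eta_2)$. By the change of variables formula, these sheets represent $P$ on $B(z_0,\eta_2)$. In the embedded model, the preimage has diameter at most $2R\eta_2<\eta_1$, so there is at most one sheet.

\emph{Choice of the cylinder.} On $\{|x|_\infty<3\eta\}$, each $|F_l|$ varies by at most $C_1\eta$. Consider the heights $Y_j=j(C_1+3)\eta$ for $1\le j\le3L+1$. Each of the at most $3L$ functions $|F_l|$ comes within $\eta$ of at most one of them. Some height $Y$ therefore stays at distance at least $\eta$ from all. Take $\eta$ so small that all the corresponding cylinders lie in $B(z_0,\eta_2)$, and discard the sheets with $|F_l|>Y$. The chart is good for the three laws.

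No constant depends on $z_0$, so any finite $\eta/2$-net can serve as $\mathcal Z$. \qed

\subsection{Proof of Lemma \ref{lm:flat}}\label{app:flat}

Iterated surfaces of revolution give a smooth embedding $g_1$ of $\Tor$ into $\R^{d+1}$. Let $g_2$ be its affine approximation at a point $u_0$, and let $\chi$ be the cutoff of Section~\ref{sect:prooflower}. The map
\[
g_1+\chi\big((\cdot-u_0)/\varsigma\big)(g_2-g_1)
\]
is within $O(\varsigma)$ of $g_1$ in $C^1$. It is thus an embedding for small $\varsigma$, and it is affine on a neighbourhood of $u_0$. The image of the complement of this neighbourhood is at positive distance from $g_1(u_0)$. Compose with a similarity of large ratio that sends $g_1(u_0)$ to $0$ and the tangent plane to $\R^d\times\{0\}$. \qed

\end{document}
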